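# The Optimal Margin Exponent for Probabilistic Contracts under Small Parametric Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation relations pay for an uncertain parameter at every time step. We determine how this price must grow with time when the controller is allowed to learn. A reference controller that knows the parameter is given, and one parameter-free controller is to inherit all of its guarantees on the state trace. We consider nonlinear agent-environment systems with Gaussian noise and an unconstrained additive input. We assume bounded, Lipschitz parameter sensitivities, and a nominal closed loop that identifies the parameter and obeys an exponential law of large numbers. On a sufficiently small parameter ball of radius $r$, failure probabilities over $T$ steps need only be multiplied by a constant times $(1+r^2T)^{c^\ast+\varepsilon}$, up to an arbitrarily small additive term. The exponent $c^\ast$ is an explicit function of four Fisher information matrices, and no controller achieves a smaller one. Deterministic controllers cannot attain it in general.

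## 1 Introduction

A controller that has been certified on a model must be deployed on a system whose parameters are known only approximately. Schön, Haesaert and Soudjani [1] treat this problem for an agent $\mathbf A$ and an environment $\mathbf E$ with uncertain parameters $\theta=(\theta^A,\theta^E)$. Their ambiguity compensation [1, Theorem 2] couples the system to a nominal surrogate. At each step the coupling fails with a probability $\delta$ of the order of the uncertainty. Over $T$ steps, such a relation loses up to $1-(1-\delta)^T$, so it says little about long missions.

The parameter is constant, however, and can be learned while the system runs. Learning has its own cost, because estimation errors are fed back and change the law of the trace. It is therefore not obvious how much of a guarantee can survive.

We ask this question without fixing a specification. Let $\kappa(x;\theta)$ be a *reference controller*, the design one would use if $\theta$ were known. We seek one implementable controller such that, for every property of the first $T$ states,
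$$
\text{actual failure probability}\ \le\ \eta+K\,(1+r^2T)^{c}\cdot\text{reference failure probability}.
$$
The factor on the right is the safety margin with which the reference has to be certified. Under Assumptions 1 and 2 below, the infimum of the possible exponents $c$, as the parameter ball shrinks, is
$$
c^\ast=\frac12\sum_i(\sigma_i-1)_+^2+\frac12\operatorname{tr}\big((J^E)^{-1}G^E\big).\tag{1}
$$
Here $J^A$ and $J^E$ are the rates at which the plant supplies Fisher information on $\theta^A$ and $\theta^E$. The matrices $G^A$ and $G^E$ are the rates at which the agent's motion under the reference displays this information. The $\sigma_i^2$ are the eigenvalues of $(J^A)^{-1}G^A$. Thus information learned from the environment is charged in full. Information on the agent's own parameter is charged only where the reference displays more than the plant supplies.

**Contributions.** All results concern the model (2) under Assumptions 1 and 2, on small parameter balls.

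1. We construct a randomized controller with exponent $c^\ast+\varepsilon$, for all parameters in the ball and all violation times simultaneously. The parametrization may be nonlinear, and the reference may depend on parameters of the environment, whose dynamics the input cannot cancel.
2. We prove a strong converse. For every controller and almost every parameter, some properties fail under the reference with probability at most $T^{-c^\ast+\varepsilon}$, yet fail under the controller with probability tending to one.
3. We show that deterministic controllers can require a strictly larger exponent.

Section 2 reviews related work, and Section 3 states the problem. Section 4 introduces the information rates, and Section 5 presents the results. Section 6 constructs the controller, and Section 7 evaluates the exponent for two vehicles. The main proofs are in the appendices.

## 2 Related Work

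Coupling-based simulation relations [3] were extended to uncertain parameters in [2] and to adversarial surrogates in [1]. These are the closest formal results. For general approximate bisimulations the accumulated loss $1-(1-\delta)^T$ is tight [4]. Recent work studies the convergence of abstractions under refinement or with growing data sets [5, 6], and assume-guarantee rules for parametric automata [7]. Our question concerns the cost that remains when the model is learned during the run being certified.

Logarithmic growth is classical for the redundancy of universal codes [8] and for the regret of adaptive regulation [9]; see [10] for recent work on when regret is logarithmic. Regret measures one cost function. The exponent (1) concerns the whole law of the state trace, in which part of the input error can be concealed. Our bound for deterministic controllers is the analogue of these classical bounds. Covert control [11, 12] also studies undetectable changes to a closed loop, with the aim of attacking it. We are not aware of an earlier determination of (1).

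Several ingredients are borrowed. Lemma 1 is the potential argument of the online Newton step [13]. Lemma 2 generalizes the independence of recursive residuals [14], and Lemma 4 adapts Rissanen's volume argument [8]. Acting on private information while leaving an observed law unchanged goes back at least to Kyle [15]. The threshold $\sigma_i\le1$ is the comparison order of linear normal experiments [16].

## 3 Preliminaries and Problem Statement

**Notation.** We write $|v|_S^2=v^\top Sv$ and $a_+=\max(a,0)$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\succeq$ denote the operator norm, the Frobenius norm and the semidefinite order. All spaces are standard Borel and all maps are measurable.

### 3.1 Game Setup

The state is $x_t=(z_t,\xi_t)$ with $z_t=(x^A_t,x^E_t)$, and $x_0$ is fixed. The dynamics are
$$
\begin{aligned}
\mathbf A:\quad x^A_{t+1}&=f^A(x_t;\theta^A)+u_t+w^A_t,\\
\mathbf E:\quad x^E_{t+1}&=f^E(x_t;\theta^E)+w^E_t,
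\end{aligned}\tag{2}
$$
where the $w_t=(w^A_t,w^E_t)$ are independent standard Gaussian vectors. Known nonsingular noise covariances of the two blocks, and a known invertible input matrix, can be removed by changes of variables. Unactuated coordinates of the agent, with their own parameters, are counted as part of $\mathbf E$.

The component $\xi_{t+1}$ is drawn from a kernel that depends only on $(x_t,z_{t+1})$. It can hold non-Gaussian states or the memory of the reference controller. The finite-dimensional parameter $\theta$ lies in the ball $\Theta_r=\{\theta:|\theta-\hat\theta|\le r\}$.

A *controller* chooses $u_t$ as a function of $x_{0:t}$ and an independent random seed. It does not know $\theta$. It is *deterministic* if it ignores the seed. We denote the resulting law by $Q_\theta$.

The *reference* applies $u_t=\kappa(x_t;\theta)$, and its trace law is $P_\theta$. With $f=(f^A,f^E)$, the reference drift is $g=(g^A,g^E)=(f^A+\kappa,f^E)$.

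*Running example.* We take the velocity dynamics of the two vehicles in [1], with untruncated noise rescaled to unit variance and with a saturation $\varphi$:
$$
v^A_{t+1}=\theta^A\varphi(v^A_t)+u_t+w^A_t,\qquad v^E_{t+1}=\theta^E\varphi(v^E_t)+w^E_t.
$$
The reference is $\kappa=\kappa_0(x)-k\,\theta^A\varphi(v^A)+h\,\theta^E\varphi(v^E)$, where $\kappa_0$ is any bounded feedback. The gain $k$ compensates the agent's dynamics, and $h$ anticipates the other vehicle.

### 3.2 Temporal Logic Specifications

Specifications read states and do not read inputs. We represent a specification by its *violation time* $\tau$, a stopping time of the trace that equals $\infty$ if no violation occurs.

For a safety formula, $\tau$ is the end of the first bad prefix. For a property of $x_{0:T}$, we set $\tau=T$ on failure. For an scLTL formula, we may declare failure when no good prefix has appeared by time $T$. Each choice of $T$ then gives a lower bound on the infinite-horizon satisfaction probability.

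### 3.3 Problem Formulation

**Definition 1 (Margin contract).** A controller satisfies the *$(c,K,\eta)$-contract* on $\Theta_r$ if, for all $\theta\in\Theta_r$ and all violation times $\tau$,
$$
Q_\theta(\tau<\infty)\le\eta+K\sum_{t\ge0}(1+r^2t)^c\,P_\theta(\tau=t).
$$
An exponent $c\ge0$ is *admissible* if, for every $\eta>0$, some controller satisfies this contract for some $r>0$ and $K<\infty$.

> **Problem 1.** Given the system (2), the reference $\kappa$ and the nominal parameter $\hat\theta$, find the infimum of the admissible exponents.

## 4 Information Rates

**Assumption 1 (Regularity).** On a neighborhood of $\hat\theta$, the Jacobians $\partial_\theta f$ and $\partial_\theta g$ exist, are bounded, and are Lipschitz in $\theta$, uniformly in $x$.

No continuity in $x$ is needed. Evaluating at $(x_t;\hat\theta)$, define
$$
F_t=\partial_\theta f=\begin{bmatrix}F^A_t&0\\0&F^E_t\end{bmatrix},\qquad
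R_t=\partial_\theta g^A=[R^A_t\ \ R^E_t],\qquad
Y_t=\partial_\theta g=\begin{bmatrix}R^A_t&R^E_t\\0&F^E_t\end{bmatrix}.
$$
Let $\Gamma_t$ be the average over $s<t$ of the tuple
$$
\big(F^{A\top}_sF^A_s,\ \ F^{E\top}_sF^E_s,\ \ R_s^\top R_s,\ \ R_s^\top F^A_s\big).
$$

**Assumption 2 (Nominal ergodicity).** There is a deterministic tuple $\Gamma=(J^A,J^E,G,G')$ with $J^A,J^E\succ0$ such that, for every $\beta>0$, the probability $P_{\hat\theta}(\|\Gamma_t-\Gamma\|>\beta)$ decays exponentially in $t$.

This assumption concerns the nominal closed loop only. The exponential decay holds whenever that loop is uniformly ergodic, by Hoeffding's inequality for such chains [17]. This includes every loop with bounded drift $g$ and no component $\xi$.

Let $G^A$ and $G^E$ be the diagonal blocks of $G$. Let $\sigma_i\ge0$ be the square roots of the eigenvalues of $(J^A)^{-1}G^A$, and define $c^\ast$ by (1).

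*Running example.* The drift is bounded and the noise has full support, so both assumptions hold. Since $R^A_t=(1-k)F^A_t$ and $R^E_t=hF^E_t$, we have $\sigma=|1-k|$ and $G^E/J^E=h^2$.

## 5 Assume-Guarantee Contracts with Optimal Margin

**Theorem 1 (Margin exponent).** *Let Assumptions 1 and 2 hold. For every $\varepsilon>0$ there is $r_0>0$ with the following properties.*

*(a) For each $r\le r_0$ there is a controller that, for every $\eta>0$, satisfies the $(c^\ast+\varepsilon,K,\eta)$-contract on $\Theta_r$. The constant $K$ depends on the system, the reference, $\varepsilon$ and $\eta$, but not on $r$.*

*(b) For every controller and Lebesgue-almost every $\theta\in\Theta_{r_0}$, there are events $\mathcal E_T$, determined by $x_{0:T}$, such that*
$$
P_\theta(\mathcal E_T)\le T^{-c^\ast+\varepsilon}\ \text{ for all large }T,\qquad Q_\theta(\mathcal E_T)\to1.
$$

*Consequently, $c^\ast$ is the infimum of the admissible exponents.*

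For the last assertion, suppose $c<c^\ast$ were admissible and take $\varepsilon<c^\ast-c$. Applying the contract to the events in (b) and letting $T\to\infty$ gives $1\le\eta$, which is false for small $\eta$.

The events in (b) may depend on $\theta$ and on the controller. Each can be approximated under both laws by a finite union of product sets. The converse therefore persists for scLTL formulas over finite labelings of the state, provided the labeling may depend on $T$.

The controller in (a) is randomized. In general this cannot be avoided.

**Proposition 1 (Deterministic controllers).** *Let Assumptions 1 and 2 hold. Put $U_t=\partial_\theta\kappa(x_t;\hat\theta)$, let $G^\kappa$ be the limiting average of $U_t^\top U_t$, and let $J=\operatorname{diag}(J^A,J^E)$. For deterministic controllers, Theorem 1(b) holds with $c^\ast$ replaced by*
$$
c_{\rm det}=\tfrac12\operatorname{tr}(J^{-1}G^\kappa).
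$$

The analysis also has consequences for purely additive guarantees over an infinite horizon.

**Corollary 1 (Additive loss).** *Let Assumptions 1 and 2 hold.*

*(i) If $c^\ast>0$, then for every controller the trace laws $Q_\theta$ and $P_\theta$ are mutually singular for almost every $\theta$ near $\hat\theta$.*

*(ii) Suppose that $\kappa$ does not depend on $\theta^E$, that $f^A$ and $\kappa$ are affine in $\theta^A$, and that all $\sigma_i<1$. Then there is $C$ such that, for each small $r$, one controller achieves $|Q_\theta(\mathcal E)-P_\theta(\mathcal E)|\le C\sqrt r$ for all $\theta\in\Theta_r$ and all events $\mathcal E$ of the infinite trace.*

## 6 Bridging the Gap

The controller keeps two estimates. A *public* estimate $\tilde\theta_t$ is a function of the trace, and its error produces the margin. A *private* estimate $\vartheta_t$ of $\theta^A$ starts at a random value and is updated so that the trace does not reveal its error. It accounts for as much of the reference's dependence on $\theta^A$ as the information supplied by the plant permits.

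From now on we change coordinates linearly in $\theta^A$ and in $\theta^E$ so that
$$
J^A=I,\qquad J^E=I,\qquad G^A=\operatorname{diag}(\sigma_i^2).
$$
This changes radii by constant factors only. If a matrix sequence is a fixed affine function of the tuple in Section 4, an overline denotes its limiting average.

### 6.1 Public Estimation

Let $\Theta'$ be compact and convex. Given matrices $M_t$, symmetric matrices $W_t$ and residuals $y_t$, set
$$
\tilde\theta_{t+1}=\arg\min_{\theta'\in\Theta'}\big|\theta'-\tilde\theta_t-W_{t+1}^{-1}M_t^\top y_t\big|_{W_{t+1}}\tag{3}
$$
if $W_{t+1}\succ0$, and $\tilde\theta_{t+1}=\tilde\theta_t$ otherwise. Throughout, we write
$$
\Delta_t=\tilde\theta_t-\theta,\qquad Z_T=\sum_{t<T}|\Delta_t|^2.
$$

**Lemma 1.** *If $\theta\in\Theta'$ and $W_t\succ0$ for $t_0\le t\le T$, then*
$$
\sum_{t=t_0}^{T-1}\Big(-2\langle M_t\Delta_t,y_t\rangle-\Delta_t^\top(W_{t+1}-W_t)\Delta_t\Big)
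\le|\Delta_{t_0}|^2_{W_{t_0}}+\sum_{t=t_0}^{T-1}|M_t^\top y_t|^2_{W_{t+1}^{-1}}.
$$

*Proof.* Projection does not increase the distance to $\theta$. Hence
$$
|\Delta_{t+1}|^2_{W_{t+1}}\le|\Delta_t|^2_{W_{t+1}}+2\langle M_t\Delta_t,y_t\rangle+|M_t^\top y_t|^2_{W_{t+1}^{-1}}.
$$
Sum over $t$ and drop the final nonnegative term $|\Delta_T|^2_{W_T}$. ∎

### 6.2 Private Compensation

The next lemma lets the controller replace the plant's sensitivity $F$ by another sensitivity $N$.

**Lemma 2.** *Let $S\succ0$, let $N=F+H$, and suppose that $S-H^\top F$ is invertible. Define*
$$
V=HS^{-1}H^\top,\qquad S'=(S-H^\top F)^\top(S+H^\top H)^{-1}(S-H^\top F),
$$
*and the linear map*
$$
\nu=He+w,\qquad e'=e-(S-H^\top F)^{-1}H^\top(\nu-Ne).
$$
*Then $S'\succeq S+F^\top F-N^\top N$. If $e\sim\mathcal N(\mu,S^{-1})$ and $w\sim\mathcal N(\rho,I)$ are independent, then $e'\sim\mathcal N(\mu',S'^{-1})$ and $\nu\sim\mathcal N(m,I+V)$ are independent, and their means satisfy*
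$$
|\mu'|_{S'}^2+|m|^2_{(I+V)^{-1}}=|\mu|_S^2+|\rho|^2.\tag{4}
$$

*Proof.* Put $\tilde S=S+H^\top H$, so that $S-H^\top F=\tilde S-H^\top N$. Expanding gives
$$
S'=S+F^\top F-N^\top N+N^\top H\tilde S^{-1}H^\top N,
$$
which proves the inequality.

Next, $(S-H^\top F)e'=Se-H^\top w$. This vector has covariance $\tilde S$, and its covariance with $\nu$ is $H^\top-H^\top=0$. This gives independence and the stated covariances. In whitened coordinates, the map $(e,w)\mapsto(e',\nu)$ is therefore a square matrix that preserves the identity covariance, so it is orthogonal. Applying it to the means gives (4). ∎

The precision $S$ acts as a budget. Each step adds $F^\top F$ and spends at most $N^\top N$.

### 6.3 The Controller

**Padding.** Append to the agent fictitious coordinates $x^\circ_{t+1}=u^\circ_t+w^\circ_t$, which the controller simulates from its seed. Give them the reference input $\operatorname{diag}\big(\sqrt{(1-\sigma_i^2)_+}\big)\theta^A$.

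This replaces $\sigma_i$ by $\max(\sigma_i,1)$. It preserves $c^\ast$, both assumptions, and the reference law of the original trace. A contract for the padded system implies the same contract for the original one. For Theorem 1(a) we may therefore assume that all $\sigma_i\ge1$.

**Public estimate.** Fix a small $\gamma>0$ and put
$$
D=(1-\gamma)\operatorname{diag}(1/\sigma_i),\qquad B_t=[R^A_t(I-D)\ \ R^E_t],\qquad X_t=\operatorname{diag}(R^A_tD,F^E_t).
$$
Then $J_X:=\overline{X^\top X}=\operatorname{diag}((1-\gamma)^2I,I)$. Define
$$
\bar W=\overline{B^\top B}+\gamma I,\qquad M_t=X_tJ_X^{-1}\bar W,
$$
$$
W_t=r^{-2}\bar W+\sum_{s<t}\big(M_s^\top X_s+X_s^\top M_s-B_s^\top B_s-\gamma I\big).
$$
The summands have limiting average $\bar W$. Run (3) on $\Theta_r$ from $\tilde\theta_0=\hat\theta$, with residuals $y_t=z_{t+1}-g(x_t;\tilde\theta_t)$.

**Private estimate and input.** Draw $\vartheta_0\sim\mathcal N(\hat\theta^A,rI)$ and set $S_0=I/r$. Let $N_t=R^A_tD$ if $S_t\succeq I/r$, and $N_t=0$ otherwise. With $H_t=N_t-F^A_t$, apply
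$$
\begin{aligned}
u_t&=\kappa(x_t;\tilde\theta_t)+H_t(\vartheta_t-\tilde\theta^A_t),\\
\vartheta_{t+1}&=\vartheta_t-(S_t-H_t^\top F^A_t)^{-1}H_t^\top\big(y^A_t-N_t(\vartheta_t-\tilde\theta^A_t)\big).
\end{aligned}\tag{5}
$$
Define $V_t$ and $S_{t+1}$ from $(S_t,F^A_t,H_t)$ as in Lemma 2.

The matrix $S_t$ decreases by a bounded amount in one step, and it does not decrease when $N_t=0$. For small $r$ we thus have $S_t\succeq I/(2r)$ at all times. Hence (5) is well defined and $\|V_t\|=O(r)$.

## 7 Case Study

For the two vehicles of the running example,
$$
c^\ast=\tfrac12(|1-k|-1)_+^2+\tfrac12h^2,\qquad c_{\rm det}=\tfrac12(k^2+h^2).
$$
These values do not depend on $\kappa_0$ or $\hat\theta$.

| Reference | $c^\ast$ | $c_{\rm det}$ |
|---|---|---|
| Partial compensation: $k=\frac12$, $h=0$ | $0$ | $1/8$ |
| Full compensation and anticipation: $k=h=1$ | $1/2$ | $1$ |
| Overcompensation: $k=3$, $h=0$ | $1/2$ | $9/2$ |

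In the second row, a margin of order $(1+r^2T)^{1/2+\varepsilon}$ suffices for every specification when $r$ is small, and the exponent $1/2$ cannot be lowered. A deterministic controller needs an exponent of at least $1$.

## 8 Conclusion

We determined the optimal growth exponent of the margin needed to transfer all guarantees of a parameter-aware design to an implementable controller. The exponent is computed from the nominal closed loop alone.

The result is local in the parameter, and we have not made $r_0$ and $K$ explicit. It does not cover input constraints, uncertain input gains, or the time-varying adversary of [1]. A controller tailored to a single specification may need less margin.

## Appendix A: Common Estimates

Call a time $t\ge1$ *typical* if $\|\Gamma_t-\Gamma\|\le\beta$. We choose $\gamma$ first, then $\beta$, and then $r$, each sufficiently small. The positive constants $C$ and $a$ may change from line to line and may depend on $\gamma$ and $\beta$. They do not depend on $r$, $\theta$ or $T$. The constants in $O(\gamma)$ do not depend on $\gamma$ or $\beta$ either.

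**Linearization.** For $\theta,\theta'\in\Theta_{3r}$, Assumption 1 gives
$$
f(x_t;\theta')-f(x_t;\theta)=F_t(\theta'-\theta)+O(r|\theta'-\theta|).\tag{6}
$$
The same holds for $g$ with $Y_t$, and for $\kappa$ with $U_t$.

**Martingale bound.** Let $\zeta_t$ be conditionally centered Gaussian with covariance at most $2I$, and let $h_t$ be predictable. For $\lambda>0$, the process $\exp\sum_{t<T}(\lambda\langle h_t,\zeta_t\rangle-\lambda^2|h_t|^2)$ is a supermartingale. By its maximal inequality, with probability at least $1-e^{-b}$,
$$
\sum_{t<T}\langle h_t,\zeta_t\rangle\le\lambda\sum_{t<T}|h_t|^2+b/\lambda\qquad\text{for all }T.\tag{7}
$$

**Summation by parts.** Let $q_t\ge0$, $t_0\ge1$ and $n\ge0$. If $\sum_{s<t}q_s\le\bar q\,t$ for $t_0\le t\le T$, then
$$
\sum_{t=t_0}^{T-1}\frac{q_t}{t+n}\le\bar q\Big(2+\log\frac{T+n}{t_0+n}\Big).\tag{8}
$$

**Lemma 3 (Persistence of typicality).** *Fix $\beta$ and $C_0$. Consider a trace law under which $\xi$ follows its kernel and, given $x_{0:t}$,*
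$$
z_{t+1}\sim\mathcal N\big(g(x_t;\hat\theta)+h_t,\ I+V_t\big),\qquad0\preceq V_t\preceq I/2.
$$
*Suppose that $\sum_{s<t}(|h_s|^2+\|V_s\|_F^2)\le C_0(1+r^2t)$ always. For small $r$, the time $t$ is then atypical with probability at most $Ce^{-at}$.*

*Proof.* Under $P_{\hat\theta}$, the one-step likelihood ratio has conditional second moment
$$
\det(I-V_t^2)^{-1/2}\exp\big(|h_t|^2_{(I-V_t)^{-1}}\big)\le\exp\big(2|h_t|^2+\|V_t\|_F^2\big).
$$
So the likelihood ratio on $x_{0:t}$ has second moment at most $e^{2C_0(1+r^2t)}$. By Cauchy–Schwarz, the probability in question is at most $e^{C_0(1+r^2t)}P_{\hat\theta}(t\text{ atypical})^{1/2}$. Now apply Assumption 2. ∎

In particular, Lemma 3 applies to $P_\theta$ for every $\theta\in\Theta_r$.

## Appendix B: Proof of Theorem 1(a)

We use the controller of Section 6.3 and work under $Q_\theta$. The symbol $O_P(1)$ denotes a random variable that does not depend on $T$ and is tight uniformly over small $r$ and $\theta\in\Theta_r$.

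**Step 1: The law of the trace.** Put $e_t=\vartheta_t-\theta^A$ and
$$
\rho_t=f^A(x_t;\theta^A)-f^A(x_t;\tilde\theta^A_t)+F^A_t\Delta^A_t.
$$
By (6), $|\rho_t|\le Cr|\Delta_t|$. Substituting (5) into (2) gives
$$
\nu_t:=y^A_t+N_t\Delta^A_t=H_te_t+\rho_t+w^A_t.
$$
The last factor in the update (5) equals $\nu_t-N_te_t$. Thus $(e_{t+1},\nu_t)$ is the image of $(e_t,\rho_t+w_t^A)$ under the map of Lemma 2.

For fixed $\theta$, the quantities $S_t,N_t,H_t,\Delta_t,\rho_t$ are functions of $x_{0:t}$. We claim that $e_t\sim\mathcal N(\mu_t,S_t^{-1})$ given $x_{0:t}$, for some trace-measurable $\mu_t$. This holds at $t=0$, with $|\mu_0|^2_{S_0}\le r$.

Suppose it holds at time $t$. By Lemma 2, $e_{t+1}$ is conditionally Gaussian with covariance $S_{t+1}^{-1}$ and is independent of $\nu_t\sim\mathcal N(m_t,I+V_t)$. Given $x_{0:t}$, the state $x_{t+1}$ is determined by $\nu_t$ and by further independent noise. Conditioning on it therefore does not change the law of $e_{t+1}$, which proves the claim.

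Summing (4) and using $V_t\preceq I$ yields, on every trace,
$$
\sum_{t<T}|m_t|^2\le2r+Cr^2Z_T.\tag{9}
$$
We pad vectors and matrices of the agent block with zeros. Then
$$
z_{t+1}=g(x_t;\theta)+b_t+\zeta_t,\qquad
b_t=g^A(x_t;\tilde\theta_t)-g^A(x_t;\theta)-N_t\Delta^A_t+m_t,\tag{10}
$$
where $\zeta_t\sim\mathcal N(0,I+V_t)$ given $x_{0:t}$.

**Step 2: Typical times.** We have $|\Delta_t|\le2r$ and $\|V_t\|\le Cr$. By (9) and (10), Lemma 3 applies to $Q_\theta$. Let $t_\ast\ge1$ be the first time from which all times are typical. It has exponential tails, uniformly in $r$ and $\theta$. Hence a sum over $t<t_\ast$ of terms with bounded absolute moments is $O_P(1)$.

Lemma 2 and the definition of $N_t$ give
$$
S_t\succeq I/r+\sum_{s<t}\big(F_s^{A\top}F^A_s-DR_s^{A\top}R^A_sD\big).
$$
The summands have limiting average $(2\gamma-\gamma^2)I$. For small $\beta$ and all $t\ge t_\ast$ we therefore have
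$$
S_t\succeq(1/r+\gamma t)I,\qquad N_t=R^A_tD,\qquad\|V_t\|\le\frac{C}{1/r+\gamma t},\tag{11}
$$
and likewise $W_t\succeq(1-\gamma)(t+r^{-2})\bar W$. At these times, (6) gives
$$
b_t=B_t\Delta_t+m_t+O(r|\Delta_t|),\qquad y_t=-X_t\Delta_t+m_t+\zeta_t+O(r|\Delta_t|).\tag{12}
$$

**Step 3: The energy of the drift.** Lemma 1 holds pathwise, so we may apply it from the random time $t_\ast$. Inserting (12) and the definition of $W_t$, we obtain
$$
\begin{aligned}
\sum_{t<T}|B_t\Delta_t|^2+\gamma Z_T\le{}&2\sum_{t<T}\langle M_t\Delta_t,\zeta_t+m_t\rangle+CrZ_T\\
&+\sum_{t_\ast\le t<T}|M_t^\top y_t|^2_{W_{t+1}^{-1}}+O_P(1).
\end{aligned}\tag{13}
$$
Here we used $|\Delta_{t_\ast}|^2_{W_{t_\ast}}\le Cr^2(r^{-2}+t_\ast)=O_P(1)$.

By (7), the terms containing $\zeta_t$ in the first sum on the right contribute at most $\frac\gamma4Z_T+O_P(1)$. By (9), the terms containing $m_t$ contribute at most
$$
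C\sqrt{Z_T(r+r^2Z_T)}\le C+CrZ_T.
$$
For the last sum in (13), the bound on $W_t$ and (12) give
$$
|M_t^\top y_t|^2_{W_{t+1}^{-1}}\le\frac{1+\gamma}{1-\gamma}\cdot\frac{|M_t^\top\zeta_t|^2_{\bar W^{-1}}}{t+r^{-2}}+Cr^2\big(|\Delta_t|^2+|m_t|^2\big).
$$
The sum of the first terms differs from the sum of their conditional means by a martingale bounded in $L^2$. The conditional mean of $|M_t^\top\zeta_t|^2_{\bar W^{-1}}$ is at most $(1+Cr)\operatorname{tr}(\bar W^{-1}M_t^\top M_t)$. Since $\operatorname{tr}\overline{B^\top B}=\sum_i(\sigma_i-1+\gamma)^2+\operatorname{tr}G^E$, we have
$$
\operatorname{tr}\big(\bar W^{-1}\overline{M^\top M}\big)=\operatorname{tr}(J_X^{-1}\bar W)=2c^\ast+O(\gamma).
$$
Apply (8) with $n=r^{-2}$. For small $r$, inequality (13) becomes
$$
\sum_{t<T}|B_t\Delta_t|^2+\frac\gamma2Z_T\le\big(2c^\ast+O(\gamma)\big)\log(1+r^2T)+O_P(1).
$$
By (9) and (12), $\sum_{t<T}|b_t|^2\le\sum_{t<T}|B_t\Delta_t|^2+CrZ_T+O_P(1)$. Hence
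$$
\sum_{t<T}|b_t|^2\le\big(2c^\ast+O(\gamma)\big)\log(1+r^2T)+O_P(1).\tag{14}
$$

**Step 4: The contract.** By (10), the log-likelihood ratio of $Q_\theta$ to $P_\theta$ on $x_{0:T}$ is
$$
\ell_T=\sum_{t<T}\Big(\tfrac12|b_t|^2+\langle b_t,\zeta_t\rangle\Big)+\frac12\sum_{t<T}\Big(\zeta_t^\top V_t(I+V_t)^{-1}\zeta_t-\log\det(I+V_t)\Big).
$$
Each term of the last sum has conditional mean in $[0,\frac12\|V_t\|_F^2]$ and conditional variance $2\|V_t\|_F^2$. By (11), $\mathbb E\sum_t\|V_t\|_F^2\le C$. That sum is therefore bounded by an $O_P(1)$ variable. Using (7) with $\lambda=\gamma$, and then (14), we obtain for small $\gamma$
$$
\ell_T\le(c^\ast+\varepsilon)\log(1+r^2T)+O_P(1)\qquad\text{for all }T.
$$
Given $\eta$, choose $K$ so that the $O_P(1)$ term exceeds $\log K$ with probability at most $\eta$. Then
$$
Q_\theta(\tau<\infty)\le\eta+\sum_tQ_\theta\big(\tau=t,\ e^{\ell_t}\le K(1+r^2t)^{c^\ast+\varepsilon}\big).
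$$
The $t$-th summand is at most $K(1+r^2t)^{c^\ast+\varepsilon}P_\theta(\tau=t)$. ∎

## Appendix C: Proof of Theorem 1(b)

We construct a test against the reference that succeeds whenever a certain estimator has a large cumulative error. The next lemma shows that no controller can keep that error small. No padding is used in this appendix.

Let $\mathcal V$ be a subspace of the parameter space, and let $\Theta'$ be the intersection of $\Theta_r$ with a translate of $\mathcal V$. Let $\Psi\succ0$ be a symmetric operator on $\mathcal V$, with eigenvalues $\psi_j$ and orthonormal eigenvectors $v_j$. Define
$$
\Psi_t=\gamma\Psi+(1-\gamma)\sum_j\psi_j|F_tv_j|^2\,v_jv_j^\top,\qquad\gamma'=\tfrac12\gamma\min_j\psi_j.\tag{15}
$$
Since $\overline{F^\top F}=I$, the limiting average of $\Psi_t$ is $\Psi$.

**Lemma 4 (Unavoidable estimation error).** *Let $\gamma<1/8$, and let $\beta$ and $r$ be small. For every controller and every sequence of estimates $\tilde\theta_t=\tilde\theta_t(x_{0:t})\in\Theta'$,*
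$$
\int_{\Theta'}Q_\theta\Big(T\text{ typical},\ \ \sum_{t<T}|\Delta_t|^2_{\Psi_t}<(1-8\gamma)\operatorname{tr}\Psi\,\log T+\gamma'Z_T\Big)\,d\theta\le CT^{-a}.
$$

*Proof.* Fix $v=v_j$ and a line $\theta_\alpha=\theta^\circ+\alpha v$ with $\theta^\circ\perp v$. Let $\alpha$ range over the interval on which $\theta_\alpha\in\Theta'$, and put $\alpha_t=\langle v,\tilde\theta_t\rangle$.

Let $\tilde Q$ be the law of the seed and the trace under the same controller when the plant uses the parameter $\theta_{\alpha_t}$ at time $t$. This law does not depend on $\alpha$. Up to time $T$,
$$
\ell^\alpha:=\log\frac{dQ_{\theta_\alpha}}{d\tilde Q}=\sum_{t<T}\Big(\langle h_t,w_t\rangle+\tfrac12|h_t|^2\Big),\qquad h_t=f(x_t;\theta_\alpha)-f(x_t;\theta_{\alpha_t}).
$$
Consider the function
$$
\phi(\alpha)=\sum_{t<T}\big\langle F_tv,\ z_{t+1}-(u_t,0)-f(x_t;\theta_\alpha)\big\rangle.
$$
Under $Q_{\theta_\alpha}$ it equals $\sum_{t<T}\langle F_tv,w_t\rangle$. By Chebyshev's inequality, $|\phi(\alpha)|\le T^{1/2+\gamma}$ except with probability $CT^{-2\gamma}$.

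Let $\mathcal A_\alpha$ be the event that this bound holds and $T$ is typical. If $T$ is typical, then $\phi'\le-T/2$. So each outcome belongs to $\mathcal A_\alpha$ only for a set of $\alpha$ of length at most $4T^{\gamma-1/2}$. Consequently,
$$
\int Q_{\theta_\alpha}\big(\mathcal A_\alpha,\ \ell^\alpha\le(\tfrac12-2\gamma)\log T\big)\,d\alpha\le T^{1/2-2\gamma}\int\tilde Q(\mathcal A_\alpha)\,d\alpha\le4T^{-\gamma}.
$$
By (7), $\ell^\alpha\le\frac{1+\gamma}2\sum_{t<T}|h_t|^2+\gamma\log T$ except with probability $T^{-\gamma^2/2}$.

Outside a set of integrated probability $CT^{-a}$, typicality of $T$ therefore implies
$$
(1-7\gamma)\log T\le\sum_{t<T}|h_t|^2\le\sum_{t<T}|F_tv|^2\langle v,\Delta_t\rangle^2+CrZ_T,
$$
where the second inequality uses (6). Integrate over the parallel lines and take a union bound over $j$. Multiply the $j$-th inequality by $(1-\gamma)\psi_j$ and sum. The term $\gamma\Psi$ in (15) adds at least $2\gamma'Z_T$, of which half absorbs $CrZ_T$. ∎

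We now prove part (b). It is trivial if $c^\ast=0$, so assume $c^\ast>0$.

**Step 1: A certificate.** Let $\mathcal V$ be spanned by the coordinates of $\theta^E$ and the coordinates of $\theta^A$ with $\sigma_i>1$. By Fubini's theorem it suffices to treat each slice $\Theta'$, with constants independent of the slice. Restrict $F_t$, $R_t$, $Y_t$ and $G$ to $\mathcal V$, and let $\Pi$ be the projection onto $\theta^E$. For a large number $p$, put
$$
\bar W=\operatorname{diag}\big((\sigma_i-1)_i,\ pI\big),\qquad D=(I+\bar W)^{-1},\qquad\Psi=G-DGD+2p\Pi-\bar W.
$$
The agent block of $\Psi$ is $\operatorname{diag}(\sigma_i^2-\sigma_i)\succ0$. Its environment block is at least $pI$, and its off-diagonal blocks are bounded in $p$. Hence $\Psi\succ0$ for large $p$. With $\Psi_t$ from (15), define
$$
B_t=R_t(I-D),\qquad M_t=\begin{bmatrix}B_t\\ p\,[\,0\ \ F^E_t\,]\end{bmatrix},
$$
$$
W_t=\sum_{s<t}\big(M_s^\top Y_s+Y_s^\top M_s-B_s^\top B_s-\Psi_s\big).
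$$
The summands have limiting average $G-DGD+2p\Pi-\Psi=\bar W$. Since $\bar W^{-1}(I-D)=D$,
$$
q:=\operatorname{tr}\big(\bar W^{-1}\overline{M^\top M}\big)=\operatorname{tr}\big(GD(I-D)\big)+p\operatorname{tr}\Pi.
$$
Subtracting this from $\operatorname{tr}\Psi$ gives
$$
\operatorname{tr}\Psi-q=\operatorname{tr}\big(G(I-D)\big)-\sum_{\sigma_i>1}(\sigma_i-1)
=\sum_i(\sigma_i-1)_+^2+\frac p{1+p}\operatorname{tr}G^E.\tag{16}
$$
Fix $p$ so that $\Psi\succ0$ and (16) exceeds $2c^\ast-\varepsilon/2$. This choice precedes that of $\gamma$, and all constants may now depend on $p$.

**Step 2: The test.** Let $t_0=\lceil k_0\log T\rceil$, with $k_0$ chosen below. Keep $\tilde\theta_t$ at the center of $\Theta'$ until time $t_0$. From then on run (3) on $\Theta'$, with $y_t=z_{t+1}-g(x_t;\tilde\theta_t)$. These estimates depend on the trace but not on $\theta\in\Theta'$.

The innovations $\iota_t=z_{t+1}-g(x_t;\theta)$ are independent standard Gaussians under $P_\theta$. Define
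$$
\Lambda=\exp\sum_{t=t_0}^{T-1}\Big(\langle B_t\Delta_t,\iota^A_t\rangle-\tfrac12|B_t\Delta_t|^2\Big),\qquad
\Xi=\sum_{t=t_0}^{T-1}\frac{|M_t^\top\iota_t|^2_{\bar W^{-1}}-\operatorname{tr}(\bar W^{-1}M_t^\top M_t)}t.
$$
Let $\mathcal B$ be the event that $\Xi>1$ or that some time in $[t_0,T]$ is atypical.

Under $P_\theta$, the $t$-th term of $\Xi$ is a conditionally centered Gaussian quadratic form whose matrix has norm at most $C/t$. Hence $\mathbb Ee^{\lambda\Xi}\le e^{C\lambda^2/t_0}$ for $0\le\lambda\le at_0$. Taking $\lambda$ to be a small multiple of $t_0$, and using Lemma 3, we get $P_\theta(\mathcal B)\le Ce^{-at_0}$.

These constants do not depend on $r$. We can thus fix $k_0$, independently of $r$, so that $P_\theta(\mathcal B)\le T^{-c^\ast}$ for large $T$. Set
$$
\mathcal E_T=\mathcal B\cup\{\Lambda\ge T^{c^\ast-\varepsilon/2}\}.
$$
Since $\Lambda$ has mean one under $P_\theta$, we have $P_\theta(\mathcal E_T)\le2T^{-c^\ast+\varepsilon/2}$.

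**Step 3: Every controller is detected.** Outside $\mathcal B$ we have $W_t\succeq(1-\gamma)t\bar W$ for $t_0\le t\le T$. By (6),
$$
y_t=\iota_t-Y_t\Delta_t+O(r|\Delta_t|).
$$
Using $\Xi\le1$ and (8), we obtain
$$
\sum_{t=t_0}^{T-1}|M_t^\top y_t|^2_{W_{t+1}^{-1}}\le(q+O(\gamma))\log T+CZ_T/t_0+C.
$$
The summand on the left side of Lemma 1 equals
$$
-2\langle M_t\Delta_t,\iota_t\rangle+|B_t\Delta_t|^2+|\Delta_t|^2_{\Psi_t}+O(r|\Delta_t|^2).
$$
Both $|\Delta_{t_0}|^2_{W_{t_0}}$ and $\sum_{t<t_0}|\Delta_t|^2_{\Psi_t}$ are at most $Cr^2t_0$. So Lemma 1 gives, outside $\mathcal B$,
$$
\begin{aligned}
2\log\Lambda\ge{}&\sum_{t<T}|\Delta_t|^2_{\Psi_t}-2p\sum_{t=t_0}^{T-1}\langle F^E_t\Delta^E_t,\iota^E_t\rangle\\
&-(q+O(\gamma))\log T-C(r+1/t_0)Z_T-Cr^2t_0-C.
\end{aligned}\tag{17}
$$
The input does not enter the environment's equation, so $\iota^E_t=w^E_t$ under $Q_\theta$ as well. By (7),
$$
2p\sum_{t=t_0}^{T-1}\langle F^E_t\Delta^E_t,\iota^E_t\rangle\le\tfrac12\gamma'Z_T+\gamma\log T
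$$
except with $Q_\theta$-probability $T^{-a}$.

Apply Lemma 4 to the first sum in (17). Take $r$ so small that $Cr\le\gamma'/4$ and $Cr^2k_0\le\gamma$. For large $T$ the total coefficient of $Z_T$ is then nonnegative. Outside $\mathcal B$ and a set of integrated probability $CT^{-a}$, we conclude that
$$
2\log\Lambda\ge\big(\operatorname{tr}\Psi-q-O(\gamma)\big)\log T\ge(2c^\ast-\varepsilon)\log T,
$$
provided $\gamma$ was chosen small enough. Therefore
$$
\int_{\Theta'}Q_\theta(\mathcal E_T^{\,c})\,d\theta\le CT^{-a}.
$$
This bound is summable over powers of two. Along those horizons, $Q_\theta(\mathcal E_T)\to1$ for almost every $\theta$. For any other $T$, use the event of the preceding power of two. Its $P_\theta$-probability is at most $T^{-c^\ast+\varepsilon}$ for large $T$. ∎

## Appendix D: Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* We may assume $c_{\rm det}>0$. For a deterministic controller, $u_t$ is a function of $x_{0:t}$. For fixed $\theta$, so is $d_t=u_t-\kappa(x_t;\theta)$.

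Follow Appendix C with $\mathcal V=\operatorname{range}G^\kappa$ and
$$
\Psi=(1-\gamma)G^\kappa,\qquad M_t=U_t,\qquad W_t=\sum_{s<t}(U_s^\top U_s-\Psi_s),\qquad y_t=u_t-\kappa(x_t;\tilde\theta_t).
$$
Let $\mathcal B$ be the event that some time in $[t_0,T]$ is atypical. Choose $k_0$ so that $P_\theta(\mathcal B)\le T^{-c_{\rm det}}$.

Outside $\mathcal B$ we have $W_t\succeq\frac12\gamma tG^\kappa$ on $\mathcal V$. Moreover, $y_t=d_t-U_t\Delta_t+O(r|\Delta_t|)$ and $|U_t\Delta_t|^2-2\langle U_t\Delta_t,d_t\rangle\ge-|d_t|^2$. Lemma 1 therefore gives
$$
(1+C/t_0)\sum_{t<T}|d_t|^2\ge\sum_{t<T}|\Delta_t|^2_{\Psi_t}-C(r+1/t_0)Z_T-Cr^2t_0.
$$
By Lemma 4, $\sum_{t<T}|d_t|^2\ge(2c_{\rm det}-O(\gamma))\log T$ outside $\mathcal B$ and a set of integrated probability $CT^{-a}$.

Now take $\Lambda=\exp\sum_{t<T}(\langle d_t,\iota^A_t\rangle-\frac12|d_t|^2)$, which has mean one under $P_\theta$. Under $Q_\theta$ we have $\iota^A_t=d_t+w^A_t$. By (7),
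$$
\log\Lambda\ge\frac{1-\gamma}2\sum_{t<T}|d_t|^2-\gamma\log T
$$
except with probability $T^{-a}$. The proof concludes as in Appendix C, with $\mathcal E_T=\mathcal B\cup\{\Lambda\ge T^{c_{\rm det}-\varepsilon/2}\}$. ∎

*Proof of Corollary 1.* Part (i) follows from Theorem 1(b) with $\varepsilon<c^\ast$, which shows that the total variation distance is one.

For (ii), use the controller (5) without padding, with $D=I$ and $\tilde\theta_t\equiv\hat\theta$. In Step 1 of Appendix B we now have $\rho_t=0$. Hence $\sum_t|m_t|^2\le2r$ and
$$
b_t=(R^A_t-N_t)\Delta^A_t+m_t.
$$
Since $\overline{F^{A\top}F^A-R^{A\top}R^A}=I-G^A$, the argument of Step 2 gives (11) for any fixed positive $\gamma<1-\max_i\sigma_i^2$. In particular, $b_t=m_t$ for $t\ge t_\ast$. On every finite horizon, the relative entropy of $Q_\theta$ with respect to $P_\theta$ is therefore at most
$$
\mathbb E\sum_t\Big(\tfrac12|b_t|^2+\tfrac14\|V_t\|_F^2\Big)\le Cr+Cr^2\,\mathbb Et_\ast+C\sum_{t\ge0}(1/r+\gamma t)^{-2}\le Cr.
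$$
Pinsker's inequality gives the claim for finite-horizon events. These form an algebra that generates all events of the infinite trace, so the bound extends to those events as well. ∎
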